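\documentclass[11pt, a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\dpair}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\linspan}[1]{\operatorname{span}\left\{#1\right\}}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title[SVD in Sobolev Spaces: A Short Proof of the $H^1$-Error Bound]
{Singular Value Decomposition in Sobolev Spaces:\\
A Short Proof of the $H^1$-Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $H^1$-function on a product of $d$ intervals has one singular value
decomposition (SVD) for each variable, in which that variable is measured in
$H^1$ and the others in $L^2$. Ali and Nouy bounded the $H^1$-error of the
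resulting Tucker approximation, for functions with square integrable pure
second derivatives and zero Dirichlet or Neumann boundary data.

We give a short proof of their theorem under the same hypotheses, for all
$d\geq 2$ at once. It consists of a one-dimensional energy estimate and a
scalar recursion. The bound obtained is stronger: the explicit powers of the
rank disappear. We close with two examples, one of which shows that the error
itself can grow exponentially in $d$.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega=\Omega_1\times\cdots\times\Omega_d$ be a product of $d\geq2$ open
intervals, and let $\Omega_{j^c}$ be the product of all factors except
$\Omega_j$. The space $H^1(\Omega)$ is the intersection of the Hilbert tensor
spaces
\begin{align*}
    H^{e_j}:=H^1(\Omega_j)\otimes L^2(\Omega_{j^c}),\qquad
    \|v\|_{e_j}^2:=\|v\|_0^2+\|\partial_jv\|_0^2,\qquad 1\leq j\leq d.
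\end{align*}
Here all functions are real, and $\|\cdot\|_m$ is the full $H^m$-norm. In each
of these spaces a function $u\in H^1(\Omega)$ has a \emph{singular value
decomposition (SVD)}
\begin{align}\label{eq:svd}
    u=\sum_{k\geq1}\sigma_k^j\,\psi_k^j\otimes\phi_k^j,\qquad
    \sigma_1^j\geq\sigma_2^j\geq\cdots>0,
\end{align}
where $\{\psi_k^j\}_k$ is orthonormal in $H^1(\Omega_j)$ and $\{\phi_k^j\}_k$ is
orthonormal in $L^2(\Omega_{j^c})$. The sum may be finite. Fix a rank
$r\geq 1$ and put
\begin{align*}
    B_j:=\linspan{\psi_k^j:k\leq r},\qquad
    \tau_j^2:=\sum_{k>r}(\sigma_k^j)^2.
\end{align*}
Applying to $u$, in each variable $x_j$ in turn, the $H^1(\Omega_j)$-orthogonal
projection $P_j$ onto $B_j$ gives a truncated higher-order SVD (HOSVD), which
we denote by $\mc Pu$. Its error is not covered by the classical HOSVD estimate
\cite{DDV}, \cite[Theorem 10.3]{HB}, because $P_j$ need not be orthogonal, or
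even bounded, in $L^2(\Omega_j)$. After treating the $L^2$-SVD in \cite{AN1},
Ali and Nouy obtained the following as the main result of \cite{AN2}.

\begin{theorem}[{\cite[Theorems 2.6 and 2.7]{AN2}}]\label{thm:AN}
    Let $0\neq u\in H^1(\Omega)$ have zero Dirichlet or zero Neumann boundary
    data, and let $\partial_j^2u\in L^2(\Omega)$ for all $j$. Put
    \begin{align*}
        C_j:=\sup_{0\neq w\in B_j}\frac{\|w\|_1}{\|w\|_0}\,
             \sup_{0\neq w\in B_j}\frac{\|w\|_2}{\|w\|_1}.
    \end{align*}
    For each $j$, let
    $\emptyset=I_1^j\subset\cdots\subset I_d^j=\{1,\ldots,d\}\setminus\{j\}$
    be any chain with $\#I_i^j=i-1$. Then
    \begin{align}\label{eq:AN}
        \|u-\mc Pu\|_1^2\leq\sum_{j=1}^d\tau_j^2
        \sum_{i=1}^d(2r^2)^{i-1}\prod_{l\in I_i^j}C_l^2.
    \end{align}
    For $d=2$, one also has
    $\|u-\mc Pu\|_1^2\geq\frac12(\tau_1^2+\tau_2^2)$.
\end{theorem}

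The proof in \cite{AN2} is the only one we know of. It first bounds $P_j$
coefficient by coefficient. It then moves the error from one space $H^{e_j}$ to
another, using a finite-rank representation, the $H^1$-regularity of the right
singular functions, an inverse inequality, and the identification of the
projective tensor norm with the nuclear norm. This is done for $d=2$ and then
iterated along chains of index sets.

Our proof omits this transfer between the spaces $H^{e_j}$ altogether. Testing
the equation that defines $P_jv$ with $P_jv$ itself gives
\begin{align*}
    \|P_jv\|_1\leq C_j\|v\|_0
\end{align*}
for $v\in H^1(\Omega_j)$ in the Neumann case and $v\in H^1_0(\Omega_j)$ in the
Dirichlet case. Thus each projection needs only the $L^2$-norm of the error
left by the previous ones, and a scalar recursion remains. The resulting bound
is dominated by the terms with $i=d$ in \eqref{eq:AN}. These terms are the same
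for all chains, so no chains have to be tracked.

Two ingredients are taken from \cite{AN2}. One is the use of integration by
parts to bound $P_j$ from $L^2$ to $H^1$, which appears with a larger constant
in \cite[Lemma 2.4]{AN2}. The other is the orthogonal splitting of the error,
one projection at a time, which is also the usual device for the classical
HOSVD \cite{HB,VVM}. Testing with the solution is the standard energy estimate
for Galerkin methods. Related estimates for oblique projections of tensors can
be found in \cite{BR,N}.

Section \ref{sec:svd} contains the whole proof and uses no result of
\cite{AN1,AN2}. Section \ref{sec:ex} compares the bounds with the true error in
two examples, and Section \ref{sec:concl} concludes.

\section{SVD in $H^{e_j}$}\label{sec:svd}
Throughout this section $u$ satisfies the hypotheses of Theorem \ref{thm:AN}.

\subsection{$H^{e_j}$ Singular Functions}
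According to the boundary condition, set
\begin{align*}
    &V_j:=H_0^1(\Omega_j), && D_j:=H^2(\Omega_j)\cap H_0^1(\Omega_j)
    &&\text{(Dirichlet)},\\
    &V_j:=H^1(\Omega_j), && D_j:=\{w\in H^2(\Omega_j):
    w'=0\text{ on }\partial\Omega_j\} &&\text{(Neumann)}.
\end{align*}
In both cases $V_j$ is dense in $L^2(\Omega_j)$, the space $D_j\subset V_j$ is
closed in $H^2(\Omega_j)$, and integration by parts gives
\begin{align}\label{eq:parts}
    \dpair{v}{w}_1=\dpair{v}{w-w''}_0,\qquad v\in V_j,\ w\in D_j.
\end{align}
By Fubini's theorem and the hypotheses on $u$, the map $y\mapsto u(\cdot,y)$
belongs to $L^2(\Omega_{j^c};D_j)$. Hence
\begin{align*}
    \psi_k^j=\frac1{\sigma_k^j}\int_{\Omega_{j^c}}u(\cdot,y)\phi_k^j(y)\,dy
\end{align*}
is a Bochner integral in $D_j$, and therefore $B_j\subset D_j$.

\subsection{$H^{e_j}$ Projections}
We begin with a single variable.

\begin{lemma}\label{lemma:energy}
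    Let $K_j:=\max_{0\neq w\in B_j}\|w-w''\|_0/\|w\|_1$. Then
    $1\leq K_j\leq C_j$, and
    \begin{align}\label{eq:energy}
        \|P_jv\|_1\leq K_j\|v\|_0,\qquad v\in V_j.
    \end{align}
\end{lemma}
\begin{proof}
    Put $w=P_jv$. Orthogonality and \eqref{eq:parts} give
    \begin{align*}
        \|w\|_1^2=\dpair{v}{w}_1=\dpair{v}{w-w''}_0\leq K_j\|v\|_0\|w\|_1,
    \end{align*}
    which proves \eqref{eq:energy}. For any $0\neq w\in B_j$, we have
    $-\dpair{w}{w''}_0=\|w'\|_0^2$ by \eqref{eq:parts}, so
    \begin{align*}
        \frac{\|w-w''\|_0^2}{\|w\|_1^2}
        =1+\frac{\|w'\|_0^2+\|w''\|_0^2}{\|w\|_1^2}
        \leq1+\frac{\|w'\|_0^2+\|w''\|_0^2}{\|w\|_0^2}
        =\frac{\|w\|_2^2}{\|w\|_0^2}\leq C_j^2.
    \end{align*}
    This proves both bounds on $K_j$.
\end{proof}

By density, $P_j|_{V_j}$ extends to an operator $L^2(\Omega_j)\to B_j$ that
still satisfies \eqref{eq:energy}. Let $\mc P_j$ be this extension acting in
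the variable $x_j$. Squaring \eqref{eq:energy} and integrating over
$\Omega_{j^c}$ gives
\begin{align}\label{eq:lift}
    \|\mc P_jv\|_{e_j}\leq K_j\|v\|_0,\qquad v\in L^2(\Omega).
\end{align}
So the $\mc P_j$ are bounded on $L^2(\Omega)$. They commute, since they do so
on elementary tensors. For $l\neq j$, the operator $\mc P_l$ acts on the second
factor of $V_j\otimes L^2(\Omega_{j^c})$ and so preserves this space, which
contains $u$. Thus each factor in $\mc P_d\cdots\mc P_1u$ acts as the original
$H^1$-orthogonal projection, and this product is the approximation $\mc Pu$ of
Theorem \ref{thm:AN}.

\begin{theorem}\label{thm:main}
    Under the hypotheses of Theorem \ref{thm:AN},
    \begin{align}\label{eq:main}
        \max_{1\leq j\leq d}\tau_j^2\leq\|u-\mc Pu\|_1^2
        \leq d\sum_{j=1}^d\tau_j^2\prod_{l\neq j}K_l^2.
    \end{align}
\end{theorem}
\begin{proof}
    Put $z_0:=0$ and $z_j:=u-\mc P_j\cdots\mc P_1u$, so that
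    \begin{align*}
        z_j=(u-\mc P_ju)+\mc P_jz_{j-1}.
    \end{align*}
    The first summand is the tail of \eqref{eq:svd}. In $H^{e_j}$ it has norm
    $\tau_j$ and is orthogonal to $B_j\otimes L^2(\Omega_{j^c})$, which
    contains the second summand. By Pythagoras and \eqref{eq:lift},
    \begin{align*}
        \tau_j^2\leq\|z_j\|_{e_j}^2\leq\tau_j^2+K_j^2\|z_{j-1}\|_0^2.
    \end{align*}
    Iterating with $\|z_j\|_0\leq\|z_j\|_{e_j}$, and then using $K_l\geq1$, we
    get
    \begin{align*}
        \tau_d^2\leq\|u-\mc Pu\|_{e_d}^2
        \leq\sum_{j=1}^d\tau_j^2\prod_{l>j}K_l^2
        \leq\sum_{j=1}^d\tau_j^2\prod_{l\neq j}K_l^2=:S.
    \end{align*}
    Neither $\mc P$ nor $S$ depends on the order of the variables. Hence
    $\tau_k^2\leq\|u-\mc Pu\|_{e_k}^2\leq S$ for every $k$. Now
    \eqref{eq:main} follows from
    $\max_k\|v\|_{e_k}^2\leq\|v\|_1^2\leq\sum_k\|v\|_{e_k}^2$.
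\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AN}]
    We have $K_l\leq C_l$ and $d\leq2^{d-1}\leq(2r^2)^{d-1}$. So the right-hand
    side of \eqref{eq:main} is at most the sum of the terms with $i=d$ in
    \eqref{eq:AN}. The lower bound for $d=2$ holds because
    $\max(\tau_1^2,\tau_2^2)\geq\frac12(\tau_1^2+\tau_2^2)$.
\end{proof}

\section{Examples}\label{sec:ex}
The two examples below are not needed for the proof. Both have $r=1$ and zero
Neumann data. In the first, \eqref{eq:main} gives the correct order of the
error, while \eqref{eq:AN} does not.

\begin{example}\label{ex:two}
    Let $\Omega=(0,\pi)^2$, and let $c_n$ be $\cos(nx)$ normalized in
    $L^2(0,\pi)$. For $n\geq1$, take $u=c_n\otimes c_0+c_0\otimes c_n$. The
    functions $c_0$ and $c_n$ are orthogonal in both $L^2$ and $H^1$, so the
    singular values in either direction are $\sqrt{1+n^2}$ and $1$. Thus
    \begin{align*}
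        B_j=\linspan{c_n},\qquad\tau_j=1,\qquad K_j^2=1+n^2,\qquad
        C_j^2=1+n^2+n^4.
    \end{align*}
    Since $P_jc_0=0$, we have $\mc Pu=0$ and $\|u-\mc Pu\|_1^2=2(1+n^2)$. The
    upper bound in \eqref{eq:main} is $4(1+n^2)$, and that in \eqref{eq:AN} is
    $6+4n^2+4n^4$.
\end{example}

Ali and Nouy point out that their bound grows exponentially with $d$. The
second example shows that no estimate of $\|u-\mc Pu\|_1$ can avoid such growth
in general.

\begin{example}\label{ex:exp}
    Let $\Omega_j=(0,\pi/\sqrt{17})$ for all $j$. Let $f$ and $g$ be the
    functions $1$ and $\cos(\sqrt{17}x)$, normalized in $L^2(\Omega_j)$. Then
    $a:=(4g+f)/\sqrt{17}$ and $b:=(g-4f)/\sqrt{17}$ are $L^2$-orthonormal, and
    \begin{align*}
        \dpair{a}{a}_1=17,\qquad\dpair{a}{b}_1=4,\qquad\dpair{b}{b}_1=2.
    \end{align*}
    Take $u=\sqrt2\,a^{\otimes d}+\sqrt7\,b^{\otimes d}$. In each direction,
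    the $\psi_k^j$ and $(\sigma_k^j)^2$ are the eigenfunctions and eigenvalues
    of $v\mapsto2\dpair{v}{a}_1a+7\dpair{v}{b}_1b$ on $\linspan{a,b}$. This map
    has trace $48$ and sends $a+b$ to $42(a+b)$. Hence $B_j=\linspan{a+b}$ and
    $\tau_j^2=6$, so $\tau_j$, $K_j$ and $C_j$ do not depend on $d$. Moreover,
    $P_ja=\frac79(a+b)$ and $P_jb=\frac29(a+b)$, which gives
    \begin{align*}
        \mc Pu=\left(\sqrt2\,(7/9)^d+\sqrt7\,(2/9)^d\right)(a+b)^{\otimes d}.
    \end{align*}
    Since $\|a+b\|_0=\sqrt2$ and $\|u\|_0=3$,
    \begin{align*}
        \|u-\mc Pu\|_1\geq\|\mc Pu\|_0-\|u\|_0\geq\sqrt2\,(98/81)^{d/2}-3.
    \end{align*}
\end{example}

\section{Conclusion}\label{sec:concl}
The error bounds of \cite[Theorems 2.6 and 2.7]{AN2} follow from the energy
estimate \eqref{eq:energy} and Pythagoras' theorem. Under the same regularity
and boundary hypotheses, this argument removes the explicit powers of $r$,
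replaces $C_j$ by $K_j\leq C_j$, and gives a lower bound for every $d$. The
constants $K_j$ still depend on the rank through $B_j$. The rank plays no other
role in the proof of Theorem \ref{thm:main}, which therefore also holds with a
different rank in each direction.

Example \ref{ex:exp} shows that exponential growth in $d$ occurs, but at a
slower rate than \eqref{eq:main} allows. We leave open whether the full product
$\prod_{l\neq j}K_l^2$ is needed for $d>2$.

\end{document}
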